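# Overlapping Schwarz Methods in 3D with One Coarse Node for Each Interface Eigenfunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider overlapping additive Schwarz methods for piecewise linear discretizations of scalar elliptic problems in 3D, with an arbitrary positive coefficient that is constant on each element. Eikeland, Marcinkowski and Rahman make these methods robust by adding eigenfunctions of subdomain faces and edges to the coarse space. We ask whether ordinary multiscale nodal basis functions can replace the eigenfunctions. For shape regular, quasi uniform meshes and faces that embed in the plane, they can, one for one. The resulting coarse spaces have exactly the same dimension, and they satisfy the same condition number bound up to a factor depending only on the mesh regularity. There is no logarithmic loss. The proof rests on a theorem about weighted planar graphs: the harmonic extensions from $m$ well chosen nodes approximate as well as the first $m$ eigenvectors, up to an absolute constant. This fails for general graphs. Ours is an existence result with a large constant, and we do not give an efficient way of finding the $m$ nodes.

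## 1 Introduction

A two level Schwarz method needs a coarse space containing the functions that its local solvers handle badly, cf. [24]. When the coefficient varies strongly, these functions are usually found from local eigenvalue problems. In the three dimensional methods of Eikeland, Marcinkowski and Rahman [7], the eigenvalue problems are posed on the faces and edges of the subdomains. The condition number is then controlled by the reciprocal of the first eigenvalue left out. Their coarse spaces also have a nodal part, associated with the wire basket or the vertices, which is not robust by itself. We show that it only lacks nodes. Wherever the method uses $m$ eigenfunctions, one can instead promote $m$ mesh nodes to coarse nodes and keep the bound.

To see the difficulty, recall what the Schwarz analysis requires of a face. A function $u$ must be approximated by a coarse function in a weighted $L^2$ norm, with squared error at most $C/\lambda_{m+1}$ times the energy of $u$. With a nodal basis one would normally take the interpolant of $u$. In two dimensions this loses a logarithm, even for a constant coefficient. We use the best approximation instead. By duality, we then need $m$ nodes such that
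$$\lambda_{m+1}\|w\|\le C\|Lw\|\quad\text{whenever } w \text{ vanishes at these nodes},$$
where $L$ is the face operator. We prove this with an absolute constant for every weighted planar graph (Theorem 5.2). On general graphs no bounded number of nodes suffices, even for $m=1$. It therefore matters that [7] poses sparse problems on surfaces, rather than problems in volumes or for Schur complements.

Multiscale nodal bases go back to [16] and were analyzed as Schwarz coarse spaces in [14]. In a recent algebraic version [6], it is noted that their robustness cannot be guaranteed in general. Guarantees for arbitrary coefficients come from spectral constructions, cf. [7, 12, 13, 15, 23]. The closest inequality of the above type that we know is that of Owhadi, Zhang and Berlyand [22] for scattered points, whose constant depends on the ellipticity bounds. In algebraic multigrid, harmonic extension from coarse nodes is called ideal interpolation [9]. It was contrasted with the optimal, spectral, interpolation in [4], where the two are found to behave quite differently. Theorem 5.2 shows that, for planar graph Laplacians and diagonal norms, the right coarse nodes close the gap between their approximation constants up to an absolute factor. The problem is also one of column subset selection. For general matrices with $n$ columns, selecting $r$ of them can lose a factor of order $n/r$ in the squared spectral norm [3]. Trace norm bounds for inverse Laplacians are given in [11].

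Our proof borrows Maz'ya's truncation method [21], Tutte's embedding theorem [25, 10], the John–Nirenberg argument [17], the barrier method of [2], and the theorem of Marcus, Spielman and Srivastava [20]. For uniformly elliptic equations in the plane, harmonic coordinates are studied in [1], and the bounded mean oscillation of Green's functions in [5]. We need related statements with no ellipticity constant in them.

Section 2 states the discrete problem, Section 3 the preconditioner, and Section 4 the two nodal coarse spaces. The convergence estimate is proved in Section 5. Section 6 gives examples showing the limits of the result.

## 2 Differential problem and discrete formulation

Let $\Omega\subset\mathbb R^3$ be a bounded polyhedron, and let $\mathcal T_h$ be a conforming, shape regular and quasi uniform tetrahedral mesh of size $h$. The coefficient $\alpha$ equals an arbitrary constant $\alpha_\tau>0$ on each element $\tau$. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, with nodal basis $\{\phi_x\}$. We seek $u_h\in V_h$ with
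$$a(u_h,v):=\int_\Omega\alpha\nabla u_h\cdot\nabla v\,dx=\int_\Omega fv\,dx\qquad\forall v\in V_h .$$
We write $A\preceq B$ if $A\le CB$, where $C$ depends only on the shape regularity and quasi uniformity of the mesh.

## 3 Additive Schwarz method

### 3.1 Geometric structures

The domain is divided into nonoverlapping subdomains $\Omega_i$, each a union of elements. As in [7], the interface $\Gamma=\bigcup_i\partial\Omega_i\setminus\partial\Omega$ is the disjoint union of open faces $\mathcal F$, open edges $\mathcal E$, and a set $\mathcal V$ of vertices. The edges and vertices form the wire basket $\mathcal W$. We make two assumptions.

- Each closed face is a triangulated surface homeomorphic to a subset of the plane, for example a polygon. Its boundary lies in $\mathcal W\cup\partial\Omega$.
- Each closed edge is a path of mesh edges with ends in $\mathcal V\cup\partial\Omega$.

For any of these sets $Z$, we denote by $Z_h$ the mesh nodes in $Z$. Thus $\mathcal F_h$ and $\mathcal E_h$ contain interior nodes only.

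### 3.2 Space decomposition and preconditioned system

Let $\Omega_i'$ consist of $\Omega_i$ and all elements touching it, and let $V_i\subset V_h$ be the functions supported in $\overline{\Omega_i'}$. In particular $\phi_x\in V_i$ for every node $x\in\overline\Omega_i\setminus\partial\Omega$. Given a coarse space $V_0$, the preconditioned operator is
$$P=P_0+\sum_{i\ge1}P_i,$$
where $P_i$ is the $a$-orthogonal projection onto $V_i$.

## 4 Coarse spaces with nodal enrichment

A function $u\in V_h$ is *discrete harmonic* if $a(u,\phi_x)=0$ for all nodes $x\in\Omega\setminus\Gamma$. Such a function has the least energy among those with its values on $\Gamma$.

For a node, mesh edge or triangle $\omega$, let $\overline\alpha_\omega$ be the largest $\alpha_\tau$ over the elements containing $\omega$. Write $u_{xy}=u(x)-u(y)$, and define
$$a_{\mathcal F}(u,v)=\sum_{T\subset\overline{\mathcal F}}\overline\alpha_T\sum_{xy\subset T}u_{xy}v_{xy},\qquad
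a_{\mathcal E}(u,v)=\sum_{xy\subset\overline{\mathcal E}}\overline\alpha_{xy}u_{xy}v_{xy},\qquad
b_Z(u,v)=\sum_{x\in Z_h}\overline\alpha_xu(x)v(x).$$
Here $T$ runs over triangles and $xy$ over mesh edges. The form $a_{\mathcal F,I}$ is defined like $a_{\mathcal F}$, using only the triangles that do not touch $\partial\mathcal F$.

These forms are spectrally equivalent to those of [7], apart from a factor $h$ common to both edge forms. The eigenvalues below therefore agree with those of [7], index by index, up to mesh regularity constants.

### 4.1 Wire basket based coarse space

The *pieces* of this variant are the faces $Z=\mathcal F$, with $a_Z=a_{\mathcal F}$.

**Definition 4.1.** Given sets $S_{\mathcal F}\subset\mathcal F_h$, the space $V_0^{\mathcal W}$ consists of the discrete harmonic functions $u$ such that $a_{\mathcal F}(u,\phi_x)=0$ for every face $\mathcal F$ and every $x\in\mathcal F_h\setminus S_{\mathcal F}$. Its coarse nodes are those of $\mathcal W_h$ and of the sets $S_{\mathcal F}$.

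### 4.2 Vertex based coarse space

The pieces of this variant are the edges, with $a_Z=a_{\mathcal E}$, and the faces, with $a_Z=a_{\mathcal F,I}$.

**Definition 4.2.** Given sets $S_Z\subset Z_h$, the space $V_0^{\mathcal V}$ consists of the discrete harmonic functions $u$ such that $a_Z(u,\phi_x)=0$ for every piece $Z$ and every $x\in Z_h\setminus S_Z$. Its coarse nodes are those of $\mathcal V$ and of the sets $S_Z$.

In either variant, let $\lambda_Z^1\le\lambda_Z^2\le\cdots$ be the eigenvalues of $a_Z$ relative to $b_Z$, on the functions that vanish on $\partial Z$. We put $\lambda_Z^{j}=\infty$ for $j>|Z_h|$. The coarse spaces of [7] use the first $m_Z$ eigenfunctions of each piece in place of the nodes $S_Z$.

## 5 Convergence estimate for the preconditioned system

Our main result is the estimate of [7, Theorem 5.1], with nodes in place of eigenfunctions.

**Theorem 5.1.** *Under the assumptions of Sections 2 and 3, consider either variant. For each piece $Z$, choose an integer $0\le m_Z\le|Z_h|$ with $\lambda_Z^{m_Z+1}>0$. Then there are sets $S_Z\subset Z_h$ with $|S_Z|=m_Z$ such that*
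$$\Big(1+\max_Z\frac1{\lambda_Z^{m_Z+1}}\Big)^{-1}a(u,u)\preceq a(Pu,u)\preceq a(u,u)\qquad\forall u\in V_h .$$
*The coarse space has a nodal basis with one function for each coarse node. Each $S_Z$ depends only on $m_Z$, $a_Z$ and $b_Z$.*

The proof is given at the end of the section. Most of the work concerns a single piece.

### 5.1 Planar networks

A *network* is a finite graph with node set $X$, conductances $c_{xy}>0$ on its edges, and numbers $q_x\ge0$ and $\mu_x>0$ on its nodes. It is *planar* if the graph is. Set
$$E(u,v)=\sum_{xy}c_{xy}u_{xy}v_{xy}+\sum_xq_xu(x)v(x),\qquad\langle u,v\rangle=\sum_x\mu_xu(x)v(x),$$
with $E(u)=E(u,u)$ and $\|u\|^2=\langle u,u\rangle$. Define $L$ by $\langle Lu,v\rangle=E(u,v)$, and let $\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues. For $S\subset X$ let
$$Y_S=\{y:\ (Ly)(x)=0\ \text{ for all }x\notin S\}.$$

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. For every planar network and every $0\le m<|X|$ with $\lambda_{m+1}>0$, there is a set $S$ of $m$ nodes such that*
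$$\lambda_{m+1}\|w\|\le C\|Lw\|\qquad\text{for all }w\text{ vanishing on }S,\tag{1}$$
$$\min_{y\in Y_S}\|u-y\|^2\le\frac C{\lambda_{m+1}}E(u)\qquad\text{for all }u.\tag{2}$$
*The form $E$ is positive definite on the functions vanishing on $S$, so that $\dim Y_S=m$.*

Until this theorem is proved, $C$ denotes an absolute constant that may change from line to line, and we scale $E$ so that $\lambda_{m+1}=10^4$. For a probability measure $\sigma$, we write $\sigma(u)$ for the mean and $\operatorname{Var}_\sigma(u)$ for the variance. We use three elementary facts.

First, call $\psi\ne0$ *low* if $E(\psi)\le4000\|\psi\|^2$. Each edge meets at most two of a family of disjoint supports. Hence $E\le8000\|\cdot\|^2$ on the span of disjointly supported low functions, cf. [18, Lemma 2.1]. It follows that **there are at most $m$ low functions with disjoint supports**.

Second, expanding on each edge gives
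$$E(\psi w)=E^\psi(w)+\langle\psi w^2,L\psi\rangle,\qquad E^\psi(w):=\sum_{xy}c_{xy}\psi(x)\psi(y)w_{xy}^2 .\tag{3}$$

Third, for $\beta>0$ define the Green's function $g_x=g_x^\beta$ by $\langle g_x,(L+\beta)v\rangle=v(x)$ for all $v$. It is nonnegative, and $g_x(y)=g_y(x)$. Write $u^{t,r}=\min\{(u-t)_+,r\}$ for $t,r\ge0$. Testing with $v=1$ and with $v=g_x^{t,r}$ gives
$$\beta\sum_x\mu_xg_x(y)\le1,\qquad E(g_x^{t,r})\le E(g_x,g_x^{t,r})\le r.\tag{4}$$
We also put
$$H_\beta(w)=\beta^{-1}\|(L+\beta)w\|^2=\beta\|w\|^2+2E(w)+\beta^{-1}\|Lw\|^2,$$
$$k_\beta(x)=\beta\|g_x\|^2=\max_{w\neq0}\frac{w(x)^2}{H_\beta(w)} .$$

The plan is to match each selected node with a low function, the supports being disjoint. Well connected clusters receive one node each. The rest of the network turns out to contain so many low functions that a cruder selection can be afforded there.

### 5.2 Clusters

Let $Q(u)=E(u)+\|u\|^2$. For $\psi:X\to[0,1]$ let $s(\psi)=\sum_x\mu_x\psi(x)^4$. If $\psi\ne0$, let $\sigma_\psi$ be the probability measure $\mu\psi^4/s(\psi)$.

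**Definition 5.3.** A function $\psi:X\to[0,1]$ is a *cluster* if $(\psi-\frac14)_+$ is low and
$$Q(\psi w)\le E^\psi(w)+192\,s(\psi)\,\sigma_\psi(w^2)\qquad\forall w.\tag{5}$$
It has *Poincaré constant* $R>0$ if $\operatorname{Var}_{\sigma_\psi}(w)\le R\,E^\psi(w)$ for all $w$.

**Lemma 5.4.** *There is an absolute constant $C_1\ge1$ with the following property. Let $M>0$, and let $\chi:X\to[0,1]$ be supported in $U\subset X$. Then at least one of the following holds.*

1. *$U$ contains the support of a cluster $\psi$ with $s(\psi)\ge M$ and Poincaré constant $C_1/M$.*
2. *$U$ contains the disjoint supports of at least $(48s(\chi)-Q(\chi))/(96M)$ low functions.*

*Proof.* Let $\Phi(s)=s+2M(\sqrt{1+s/M}-1)$, so that $\Phi(0)=0$ and $1\le\Phi'\le2$. Put
$$J(\psi)=48\,\Phi(s(\psi))-Q(\psi).$$
Maximize $\sum_iJ(\psi_i)$ over families of functions $\psi_i:X\to[0,1]$ with disjoint supports in $U$. A family has at most $|X|$ nonzero members, so a maximizer exists by compactness. Discard its zero members.

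Let $\psi$ be a member, and write $s=s(\psi)$, $\sigma=\sigma_\psi$. Deleting $\psi$ does not increase the sum, so
$$Q(\psi)\le96s\le96\|\psi\|^2 .$$
Thus every member is low. The maximum is at least $48s(\chi)-Q(\chi)$. If every member has $s<M$, then each contributes at most $96M$, and the second alternative holds. Suppose now that $\psi$ has $s\ge M$.

*$\psi$ is a cluster.* Varying one value shows that $(L+1)\psi=96\Phi'(s)\psi^3$ where $0<\psi<1$, with "$\le$" where $\psi=1$. At the latter nodes $L\psi\ge0$, because $\psi$ is maximal there. Hence
$$0\le(L+1)\psi\le192\psi^3\quad\text{on the support of }\psi,\tag{6}$$
and (3) gives (5).

Let $s'$ be the part of $s$ coming from $\{\psi\le\frac12\}$. Comparison with $\min\{2\psi,1\}$ gives $768s'-4Q(\psi)\le96s-Q(\psi)$, so $s'\le s/2$. Therefore $\|(\psi-\frac14)_+\|^2\ge s/32$. The energy of this function is at most $96s$, so it is low.

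*A splitting inequality.* Let $w:X\to[0,1]$ satisfy $\sigma\{w=0\}\ge\frac12$. Let $s_0,s_1,s_2$ be the masses, under $s\sigma$, of $\{0<w<1\}$, $\{w=1\}$ and $\{w=0\}$. Replace $\psi$ by the two functions $\psi(2w-1)_+$ and $\psi(1-2w)_+$. By (3) and the lower bound in (6), their values of $Q$ add up to at most $Q(\psi)+4E^\psi(w)$. Maximality gives
$$\Phi(s_1)+\Phi(s_2)\le\Phi(s)+E^\psi(w)\le\Phi(s_1+s_2)+2s_0+E^\psi(w).$$
For $0\le t\le s_1$ we have $(M+t+s_2)/(M+t)\ge4/3$, since $s_1\le s_2$ and $M\le2s_2$. Consequently
$$\Phi'(t)-\Phi'(t+s_2)\ge\big(1-\tfrac{\sqrt3}2\big)(1+s/M)^{-1/2}\ge\gamma:=\tfrac1{12}\sqrt{M/s}.$$
Integrating over $[0,s_1]$, we obtain
$$\gamma s_1\le2s_0+E^\psi(w).\tag{7}$$

*The Poincaré constant.* Let $u\ge0$ with $\sigma\{u=0\}\ge\frac12$. Put $\theta=1+\gamma/12$, so that $\theta^2-1\le\gamma/4$. For $j\in\mathbb Z$ let $t_j=\theta^j$ and $F_j=s\,\sigma\{u\ge t_j\}$, and let $\Sigma=\sum_jt_j^2F_j$. Then
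$$s\,\sigma(u^2)\le\sum_jt_{j+1}^2(F_j-F_{j+1})=(\theta^2-1)\Sigma\le\gamma\Sigma/4 .$$
Apply (7) to $w=u^{t_j,r_j}/r_j$, where $r_j=t_{j+1}-t_j$. Here $s_1=F_{j+1}$ and $s_0\le F_j-F_{j+1}$. Multiply by $t_{j+1}^2$ and sum over $j$. The energies of the truncations add up to at most $E^\psi(u)$, so
$$\gamma\Sigma\le\gamma\Sigma/2+(24/\gamma)^2E^\psi(u).$$
It follows that $s\,\sigma(u^2)\le288\gamma^{-2}E^\psi(u)$, that is, $\sigma(u^2)\le(C/M)E^\psi(u)$. For a general function, apply this to its parts above and below a median. ∎

### 5.3 Green's functions on a cluster

Planarity enters through the next lemma only. It spreads a planar graph with a Poincaré inequality over the square $B_0=(-\frac12,\frac12)^2$. We write $|B|$ for area and $F_B$ for the mean of $F$ over $B$.

We use Tutte's theorem in the following form [25, 10]. Suppose the boundary vertices of a triangulated closed disc are mapped, in cyclic order, to distinct points of a circle. Suppose each interior vertex is mapped to a convex combination, with positive weights, of the images of its neighbours. Then the piecewise linear extension is a homeomorphism onto the inscribed polygon.

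**Lemma 5.5.** *Consider a connected planar graph on $U$ with positive conductances, and let $E_U(u)=\sum_{xy}c_{xy}u_{xy}^2$. Let $\sigma$ be a probability measure with $\operatorname{Var}_\sigma(u)\le E_U(u)$ for all $u$. Then there are a map $\pi:B_0\to U$, piecewise constant on finitely many polygons, and a measure $\eta$ on $B_0$ with $\eta(B_0)\le C_0$, an absolute constant, such that $\hat u=u\circ\pi$ satisfies*
$$\int_{B_0}|\hat u-\sigma(u)|^2\le CE_U(u),\tag{8}$$
$$\frac1{|B|}\int_B|\hat u-\hat u_B|\le C\Big(\frac{\eta(B)}{|B|}E_U(u)\Big)^{1/2}\tag{9}$$
*for every $u$ and every open square $B\subset B_0$.*

*Proof.* Call a node $v$ *central* if $|u(v)-\sigma(u)|^2\le CE_U(u)$ for all $u$. If there is such a node, we take $\pi\equiv v$ and $\eta=0$. This covers the case $n=|U|\le3$.

Otherwise, add edges until the graph is a triangulation of the sphere. Give them positive conductances so small that $E_U$ at most doubles, and let $E_U$ now denote the new form. Number the nodes $v_1,\dots,v_n$ so that every initial segment and every final segment is connected. Such a numbering exists in every 2-connected graph [19].

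*Step 1: choosing a disc.* For $D\subset U$ let
$$I(D)=\max\{\tfrac12\sigma(z^2)-E_U(z):\ 0\le z\le1,\ z=0\text{ outside }D\}.$$
Then $I(U)=\frac12$ and $I(\emptyset)=0$. Let $D=\{v_j,\dots,v_n\}$, with $j$ as large as possible subject to $I(D)\ge\frac14$. Let $z$ be a maximizer. Then $E_U(z)\le\frac14$ and $\sigma(z^2)\ge\frac12$.

Suppose that $I(D)>\frac38$. Take any $u$ with $\sigma(u)=0$ and $u(v_j)=1$, and put $\varepsilon=E_U(u)^{1/2}$. The function $(z-|u|)_+$ is admissible for $D\setminus\{v_j\}$. Its value is at least $I(D)-2\varepsilon-\varepsilon^2$, and is less than $\frac14$. Hence $\varepsilon>1/20$, and $v_j$ is central.

We may therefore assume $I(D)\le\frac38$. Then $D$ and its complement are both nonempty and connected. For $x\in D$ let $\rho(x)=\sum_yc_{xy}z_{xy}$. The first order conditions give
$$0\le\rho(x)\le\tfrac12\sigma(\{x\})z(x),\qquad\text{with equality on the right where }z(x)<1 .$$
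They also show that a zero of $z$ in $D$ spreads to its neighbours. Thus $z>0$ on $D$.

Let $\partial D$ be the set of edges leaving $D$, and let $x_e$ be the end of $e\in\partial D$ in $D$. The total flux
$$F=\sum_{x\in D}\rho(x)=\sum_{e\in\partial D}c_ez(x_e)$$
satisfies $E_U(z)=\sum\rho z\le F$. Put $p=\sigma(z^2)$. Then
$$\tfrac12\le p\le\tfrac34+2F,\qquad\sigma(z)\le\sigma\{z=1\}+2F\le p+2F .$$
The Poincaré inequality gives $p-\sigma(z)^2\le F$, and hence $p(1-p)\le5F$. Since $p(1-p)\ge\frac18-F$, we get $F\ge1/48$. Define positive weights $\omega_e=c_ez(x_e)/F$ on $\partial D$. They sum to one.

*Step 2: a Poincaré inequality for the boundary.* Let $E_D$ be the part of $E_U$ on edges inside $D$. Given $u$, put $\kappa=\sigma(zu)/\sigma(z)$. Since $\sigma(z)\ge\frac12$,
$$|\kappa-\sigma(u)|\le2E_U(u)^{1/2}.\tag{10}$$
The function $z(u-\kappa)$ has mean zero. By the Poincaré inequality, (3) and the bound on $\rho$,
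$$\sigma\big(z^2(u-\kappa)^2\big)\le E_D(u)+\tfrac12\sigma\big(z^2(u-\kappa)^2\big).$$
Hence $\sum_D\rho|u-\kappa|\le\frac12\sigma(z|u-\kappa|)\le E_D(u)^{1/2}$. Summation by parts gives
$$F\sum_{e\in\partial D}\omega_e|u(x_e)-\kappa|=\sum_D\rho\,|u-\kappa|-E_D(z,|u-\kappa|),$$
and therefore
$$\sum_{e\in\partial D}\omega_e|u(x_e)-\kappa|\le CE_D(u)^{1/2}.\tag{11}$$
If some $\omega_e\ge\frac14$, then $x_e$ is central by (10) and (11). Assume from now on that all $\omega_e<\frac14$.

*Step 3: embedding the dual graph.* Both $D$ and its complement are connected, so the edges dual to $\partial D$ form a simple cycle. It bounds a closed disc $\Delta$, made up of the dual cells of the nodes of $D$. Place the vertices of this cycle on the unit circle, so that the dual of $e$ subtends the angle $2\pi\omega_e$. These angles are less than $\pi/2$, so the inscribed polygon contains $B_0$.

For a placement of the remaining dual vertices of $\Delta$, let $\ell_e$ be the length of the dual of $e$. We claim that some placement satisfies
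$$\sum_{e\text{ inside }D}\ell_e^2/c_e\le C.\tag{12}$$
Consider one coordinate. Let $\delta_e$ be its increment along the dual of $e\in\partial D$, traversed with $\Delta$ on the left. Then $\sum\delta_e=0$ and $|\delta_e|\le2\pi\omega_e$. By (11), there is a function $\varphi$ on $D$ with
$$E_D(\varphi,u)=\sum_e\delta_eu(x_e)\quad\forall u,\qquad E_D(\varphi)\le C.$$
Assign the increment $c_{xy}(\varphi(y)-\varphi(x))$ to the dual of an inner edge $xy$, traversed with the cell of $x$ on the left. The increments around each cell then sum to zero. They therefore define the coordinate on all dual vertices of $\Delta$. This coordinate contributes $E_D(\varphi)$ to (12), which proves the claim.

Triangulate $\Delta$ by joining a centre of each cell to its corners. Keeping the boundary fixed, minimize the sum in (12) plus $\varepsilon$ times the sum of the squared lengths of these new edges. For small $\varepsilon>0$, the minimizer still satisfies (12), with $C+1$ in place of $C$. It also satisfies the hypothesis of Tutte's theorem. The images of the cells thus tile the polygon. Let $\pi$ send the tile of $x$ to $x$. Let $\eta$ spread the mass $\ell_e^2/c_e$ uniformly along the image of the dual of each inner edge $e$.

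*Step 4: the estimates.* The function $\hat u$ jumps by $|u_{xy}|$ across the segment dual to $xy$. By the Cauchy–Schwarz inequality, its total variation in $B$ is at most $(\eta(B)E_D(u))^{1/2}$. The Poincaré inequality for functions of bounded variation gives (9).

Next extend $\hat u-\kappa$ by zero outside the polygon. By (11) and (12), its total variation in $\mathbb R^2$ is at most $CE_D(u)^{1/2}$. In the plane, the total variation controls the $L^2$ norm. Together with (10), this gives (8). Both inequalities for functions of bounded variation can be found in [8, Section 5.6]. ∎

**Lemma 5.6.** *Let $\psi$ be a cluster in a planar network, with Poincaré constant $R$, $s=s(\psi)$ and $\sigma=\sigma_\psi$. There is a probability measure $\nu$ on its support such that, for all $w$ and all $\beta>0$,*
$$\nu\big((w-\sigma(w))^2\big)\le CR\,E^\psi(w),\tag{13}$$
$$\beta\sum_x\mu_x\operatorname{Var}_\nu(g_x^\beta)\le CR,\tag{14}$$
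$$\nu(k_\beta)\le C_2\Big(R+\frac1{\beta s}\Big).\tag{15}$$
*Here $C_2\ge1$ is an absolute constant.*

*Proof.* The support $U$ of $\psi$ is connected, by the Poincaré inequality. Apply Lemma 5.5 with $E_U=RE^\psi$.

Call a dyadic subsquare of $B_0$ *regular* if it and all its ancestors satisfy $\eta(B)\le2C_0|B|$. The maximal squares violating this inequality have total area at most $\frac12$. Hence the set $G$ of points lying only in regular squares has $|G|\ge\frac12$. Let $\nu$ be the image under $\pi$ of the normalized area on $G$. Then (13) follows from (8).

Let $u\ge0$ satisfy $E_U(u^{t,r})\le r$ for all $t,r\ge0$. Let $\bar u=\int_{B_0}\hat u$, and let $t_0\le2\bar u$ be a median of $\hat u$ on $B_0$. We show that
$$t_0\le2\sigma(u)+C,\qquad\int_G(\hat u-t_0)^2\le C\bar u.\tag{16}$$

*Values below $t_0$.* Apply (8) to $w=\min\{u,t_0\}$, which has energy at most $t_0$. Since $\hat w=t_0$ on at least half of $B_0$, we get $|t_0-\sigma(w)|^2\le Ct_0$. This gives the first claim in (16). It also gives $\int_{B_0}(t_0-\hat u)_+^2\le Ct_0\le C\bar u$.

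*Values above $t_0$.* For $t\ge t_0$, consider the maximal regular squares in which $\{\hat u>t\}$ occupies more than half of the area. Let $O(t)$ be their union. Up to null sets,
$$G\cap\{\hat u>t\}\subset O(t),\qquad|O(t)|\le2|\{\hat u>t\}| .$$
Let $B$ be one of these squares. It is not $B_0$. Its parent is regular, and $\hat u^{t,r}$ vanishes on at least half of the parent. By (9), the mean of $\hat u^{t,r}$ over the parent is at most $C\sqrt r$. We can therefore fix an absolute constant $r$ such that
$$|B\cap\{\hat u>t+r\}|\le|B|/4 .$$
Each square of $O(t+r)$ lies in a square of $O(t)$. It follows that $|O(t+r)|\le\frac12|O(t)|$. Iterating,
$$|G\cap\{\hat u>t_0+(j+1)r\}|\le2^{1-j}|\{\hat u>t_0+r\}|\le2^{1-j}\bar u/r\qquad(j\ge0).$$
Where $t_0<\hat u\le t_0+r$, we have $(\hat u-t_0)^2\le r\hat u$. Summing over the levels proves (16).

From (16) and $t_0\le2\bar u$ we obtain
$$\operatorname{Var}_\nu(u)\le C\bar u,\qquad\nu(u^2)\le C(1+\sigma(u))\bar u .$$
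By (4), these apply to $u=g_x/R$. Also $\sigma(g_x)\le1/(\beta s)$, by (4), symmetry and $\sigma\le\mu/s$. Thus
$$\operatorname{Var}_\nu(g_x)\le CR\,\bar g_x,\qquad\nu(g_x^2)\le C\big(R+1/(\beta s)\big)\bar g_x .$$
Multiply by $\beta\mu_x$ and sum over $x$. By (4), $\beta\sum_x\mu_x\bar g_x\le1$. By symmetry, $\beta\sum_x\mu_xg_x(v)^2=k_\beta(v)$. This proves (14) and (15). ∎

### 5.4 Selection of the nodes

Fix the absolute constants
$$K=8C_1C_2,\qquad\beta_0=\frac1{1152K}.$$
Call a cluster $\psi$ *tight* if it has a Poincaré constant $R$ with $s(\psi)R\le1/\beta_0$.

We use [20, Theorem 1.4], which reads as follows. Let $y_i$ be finitely many independent random vectors with finite support, such that $\sum_i\mathbb E\,y_iy_i^T=I$ and $\mathbb E\|y_i\|^2\le\varepsilon$. Then some outcome satisfies $\|\sum_iy_iy_i^T\|\le(1+\sqrt\varepsilon)^2$. For $\varepsilon=1$, it suffices to assume $\sum_i\mathbb E\,y_iy_i^T\le I$, since one can add deterministic vectors of norm at most one.

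**Lemma 5.7.** *Let $\psi_1,\dots,\psi_p$ be tight clusters in a planar network, with $\sum_i\psi_i^2\le2$. Write $s_i=s(\psi_i)$ and $\sigma_i=\sigma_{\psi_i}$. For each $\beta>0$, there are nodes $v_1,\dots,v_p$ such that*
$$\sum_is_i\,\sigma_i(w^2)\le CH_\beta(w)\qquad\text{whenever }w(v_1)=\dots=w(v_p)=0 .$$
*The constant does not depend on $\beta$.*

*Proof.* Let $\nu_i$ be given by Lemma 5.6. Choose $v_i$ independently with law $\nu_i$, and put
$$y_i=\sqrt{\beta s_i}\,\Big(g_{v_i}-\sum_v\nu_i(\{v\})g_v\Big).$$
By (14), symmetry and tightness, $\mathbb E\|y_i\|^2\le C$.

Every vector has the form $z=\beta^{-1/2}(L+\beta)w$, and then
$$\|z\|^2=H_\beta(w),\qquad\langle y_i,z\rangle=\sqrt{s_i}\,(w(v_i)-\nu_i(w)).$$
Since $\sum_i\psi_i(x)\psi_i(y)\le2$, we have $\sum_iE^{\psi_i}(w)\le2E(w)\le H_\beta(w)$. Hence (13) and tightness give $\sum_i\mathbb E\langle y_i,z\rangle^2\le C\|z\|^2$. After scaling the $y_i$ by a constant, the quoted theorem yields nodes with
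$$\sum_is_i\,(w(v_i)-\nu_i(w))^2\le CH_\beta(w)\qquad\forall w .$$
Finally, (13) and the Poincaré inequality give $s_i\sigma_i(w^2)\le2s_i\nu_i(w)^2+CE^{\psi_i}(w)$. Summing over $i$ completes the proof. ∎

The next lemma is a one sided form of the barrier argument of [2].

**Lemma 5.8.** *Let $\beta>0$ and $\xi_x\ge0$, and put $d=\sum_x\xi_xk_\beta(x)$. There is a set $S$ with $|S|\le4d$ such that $\sum_x\xi_xw(x)^2\le\frac14H_\beta(w)$ for all $w$ vanishing on $S$.*

*Proof.* Let $H$ be the matrix of $H_\beta$ and $N=\operatorname{diag}(\xi)$, so that $d=\operatorname{tr}(NH^{-1})$. Put $p=\lfloor4d\rfloor$ and $d'=(p+1)/4>d$.

We construct sets $S_j$ with $|S_j|\le j$, starting from $S_0=\emptyset$, that have two properties. The form $H-(j/d')N$ is positive definite on the functions vanishing on $S_j$. Its inverse $G_j$ on that space, extended by zero, satisfies $\operatorname{tr}(NG_j)\le d$.

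Given $S_j$, let $x_i\geq 0$ be the eigenvalues of $N^{1/2}G_jN^{1/2}$. Their sum is less than $d'$. Hence the form stays positive definite when $j$ is replaced by $j+1$. Let $G$ be its inverse. The eigenvalues become $y_i=x_i+x_iy_i/d'$, so the trace rises by $A/d'$, where $A=\sum x_iy_i$. If $A=0$, keep $S_j$.

Otherwise, note that adding a node $v$ with $G_{vv}>0$ replaces $G$ by $G-Ge_ve_v^TG/G_{vv}$. This lowers the trace by $(GNG)_{vv}/G_{vv}$. Averaging with the weights $\xi_vG_{vv}$ shows that some node lowers it by at least $\sum y_i^2/\sum y_i$. The Cauchy–Schwarz inequality gives $A^2\le d'\sum x_iy_i^2$, and so
$$\sum y_i^2=A+\frac1{d'}\sum x_iy_i^2\ge A+\frac{A^2}{d'^2}\ge\frac A{d'}\sum y_i .$$
The decrease thus compensates for the rise, and we have $S_{j+1}$.

On the functions vanishing on $S_p$, the trace bound gives $N\le d'(H-(p/d')N)$. This is $N\le H/4$. ∎

**Lemma 5.9.** *In a planar network, suppose that $W\subset X$ contains the support of no tight cluster. Suppose also that it contains the disjoint supports of at most $m'$ low functions. Then there is a set $S'$ with $|S'|\le m'$ such that*
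$$\beta_0\|w'\|^2\le E(w')+\tfrac14H_{\beta_0}(w)$$
*whenever $w$ vanishes on $S'$, $w'$ is supported in $W$, and $|w'|\le|w|$.*

*Proof.* Write $k=k_{\beta_0}$. Let $f$ maximize $\beta_0\|f\|^2-E(f)$ among the functions supported in $W$ with $0\le f\le\sqrt k$. Let $d\ge0$ be the maximum.

*Weights.* The first order conditions show that, on each connected component of $W$, either $f>0$ or $f\equiv0$. Where $f>0$, put $\xi=\mu(\beta_0f-Lf)/f$, and elsewhere put $\xi=0$. The same conditions give $\xi\ge0$, with $\xi=0$ unless $f^2=k$. Hence
$$\sum_x\xi_xk(x)=\sum_x\xi_xf(x)^2=d .$$
For $w'$ supported in $W$ we have
$$\beta_0\|w'\|^2\le E(w')+\sum_x\xi_xw'(x)^2 .\tag{17}$$
On components with $f>0$, this follows from (3) applied to $f\cdot(w'/f)$. On the other components, a violation would allow us to improve $f$ by adding a small multiple of $|w'|$ there. By Lemma 5.8, it remains to show that $4d\le m'$.

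*Counting.* Let $\Theta$ be the continuous function that vanishes outside $(\frac12,4)$, equals $1$ on $[1,2]$, and is linear on the two remaining intervals. For $j\in\mathbb Z$, apply Lemma 5.4 with
$$\chi_j=\Theta(2^{-j}f),\qquad U_j=\{2^{j-1}<f<2^{j+2}\}\subset W,\qquad M_j=4^{-j}K .$$

Suppose the first alternative holds. The cluster has Poincaré constant $R=C_1/M_j$ and is not tight, so $1/(\beta_0s)<R$. By (15), its support contains a node $v$ with $k(v)\le2C_2R=4^{j-1}$. This contradicts $k\ge f^2>4^{j-1}$ on $U_j$.

Thus the second alternative holds for every $j$. The sets $U_j$ are disjoint when $j$ runs through one residue class modulo $3$. Therefore
$$3m'\ge\frac1{96K}\sum_j4^j\big(48s(\chi_j)-\|\chi_j\|^2-E(\chi_j)\big).$$
Pointwise, $\sum_j4^j\chi_j^4\ge f^2/4$ and $\sum_j4^j\chi_j^2\le6f^2$. The map $t\mapsto(2^j\Theta(2^{-j}t))_j$ vanishes at $0$ and is $\sqrt5$-Lipschitz into $\ell^2$. Since $d\ge0$, this gives
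$$\sum_j4^jE(\chi_j)\le5E(f)\le5\beta_0\|f\|^2\le5\|f\|^2 .$$
It follows that $\|f\|^2\le288Km'$. Hence $d\le\beta_0\|f\|^2\le m'/4$. ∎

**Proof of Theorem 5.2.** Starting from $W_0=X$, choose tight clusters $\psi_1,\psi_2,\dots$ for as long as possible, with $\psi_i$ supported in $W_{i-1}$, where
$$\zeta_i=(\psi_1^2+\dots+\psi_i^2)^{1/2},\qquad W_i=\{\zeta_i<\tfrac14\}.$$
The low function $(\psi_i-\frac14)_+$ is supported in $W_{i-1}\setminus W_i$. The process therefore stops after $p\le m$ steps, and $W=W_p$ satisfies the hypotheses of Lemma 5.9 with $m'=m-p$.

Put $\zeta=\zeta_p$. At any node, the sum of squares is below $\frac1{16}$ before the last nonzero term is added. Hence $\zeta^2\le2$.

Let $S$ consist of the set $S'$ of Lemma 5.9 and the $p$ nodes of Lemma 5.7, for a value of $\beta$ fixed below. Then $|S|\le m$. Add arbitrary nodes to make $|S|=m$.

Let $w$ vanish on $S$, and put $T=\sum_is_i\sigma_i(w^2)$. The function $\zeta|w|$ is the Euclidean length of the vector $(\psi_iw)_i$. By (5),
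$$Q(\zeta|w|)\le\sum_iQ(\psi_iw)\le2E(w)+192T .$$
The function $w'=(|w|-4\zeta|w|)_+$ is supported in $W$. It satisfies $0\le w'\le|w|$ and
$$E(w')+\big\||w|-w'\big\|^2\le C(E(w)+T).$$
Lemma 5.9 now gives
$$\beta_0\|w\|^2\le2\beta_0\|w'\|^2+C(E(w)+T)\le\tfrac12H_{\beta_0}(w)+C(E(w)+T).$$
Absorb the term $\frac12\beta_0\|w\|^2$ contained in $\frac12H_{\beta_0}(w)$, and use Lemma 5.7. We obtain
$$\|w\|^2\le C_3\big(E(w)+\|Lw\|^2+H_\beta(w)\big),$$
where $C_3$ is absolute and does not depend on $\beta$. Fix $\beta=1/(2C_3)$ and absorb once more. Since $E(w)\le\|w\|\|Lw\|$, it follows that $\|w\|\le C\|Lw\|$. Undoing the scaling gives (1).

If $w$ vanishes on $S$ and $E(w)=0$, then $Lw=0$, so $w=0$. This proves the last assertion of the theorem.

To prove (2), note that $Y_S^\perp=\{Lw:\ w|_S=0\}$. Let $e=Lw$ be the orthogonal projection of $u$ onto this space. By (1), $E(w)=\langle w,e\rangle\le C\|e\|^2/\lambda_{m+1}$. Hence
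$$\|e\|^2=\langle u,Lw\rangle=E(u,w)\le\big(CE(u)/\lambda_{m+1}\big)^{1/2}\|e\|,$$
which is (2). ∎

### 5.5 The stable decomposition

**Proof of Theorem 5.1.** On the functions vanishing on $\partial Z$, the pair $(a_Z,b_Z)$ is a planar network with node set $Z_h$. Mesh edges leading to $\partial Z$ contribute the numbers $q_x$. Let $S_Z$ be given by Theorem 5.2, or let $S_Z=Z_h$ if $m_Z=|Z_h|$.

The form $a_Z$ is positive definite on the functions supported in $Z_h\setminus S_Z$. Arbitrary values at the coarse nodes therefore have a unique extension in $V_0$. This gives the nodal basis.

Let $u\in V_h$, and put $\Lambda=\max_Z1/\lambda_Z^{m_Z+1}$. On each piece $Z$, let $z$ minimize $a_Z(z,z)$ among the functions equal to $u$ on $\partial Z$. Then $a_Z(z,\phi_x)=0$ for $x\in Z_h$, and $a_Z(u-z,u-z)\le a_Z(u,u)$. By (2), there is $y\in Y_{S_Z}$ with
$$b_Z(u-z-y,u-z-y)\preceq\Lambda\,a_Z(u,u).$$
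Let $u_0$ be the discrete harmonic function that equals $z+y$ on each $Z_h$, and equals $u$ at the remaining nodes of $\Gamma$.

We have $u_0\in V_0$. Indeed, $u_0=u$ on the boundary of every face in the wire basket variant, and at the ends of every edge in the vertex variant. The form $a_{\mathcal F,I}$ does not involve the values on $\partial\mathcal F$.

Each term $h\,\overline\alpha_\omega u_{xy}^2$ of $h\,a_Z(u,u)$ is bounded, up to a constant, by the energy of $u$ on an element attaining $\overline\alpha_\omega$. Each element is used a bounded number of times. With $w=u-u_0$, we conclude that
$$B:=h\sum_{x\in\Gamma_h}\overline\alpha_xw(x)^2\preceq\Lambda\,a(u,u).$$
For $A\subset\Gamma_h$, put $w_A=\sum_{x\in A}w(x)\phi_x$. An inverse inequality gives
$$a(w_A,w_A)\preceq h\sum_{x\in A}\overline\alpha_xw(x)^2.\tag{18}$$
The discrete harmonic part of $w$ thus has energy $\preceq B$. Its remaining part coincides with that of $u$ and has energy at most $a(u,u)$. Hence
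$$a(w,w)+a(u_0,u_0)\preceq a(u,u)+B .$$

Partition $\Gamma_h$ into sets $A_i\subset\partial\Omega_i$. The function $w-w_{\Gamma_h}$ vanishes on $\Gamma$, so it is the $a$-orthogonal sum of its restrictions $w_i$ to the subdomains. Put $u_i=w_i+w_{A_i}\in V_i$. Then $u=u_0+\sum_{i\ge1}u_i$, and by (18),
$$\sum_{i\ge0}a(u_i,u_i)\preceq a(u,u)+B\preceq(1+\Lambda)\,a(u,u).$$
This stable decomposition gives the lower bound, cf. [24, Chapter 2]. The upper bound holds because each element lies in a bounded number of the sets $\Omega_i'$. ∎

## 6 Examples and limitations

**The estimate (2) is optimal up to its constant.** By the min-max principle, no space of dimension $m$ satisfies (2) with a factor smaller than $1/\lambda_{m+1}$. For spaces of smaller dimension the factor is at least $1/\lambda_m$, which can be arbitrarily larger.

**Interpolation cannot replace best approximation.** Take the $n\times n$ grid with unit conductances and masses and $q=0$. Let $m=1$, so that $\lambda_2\ge4/n^2$. For any node $v$, the function $w(x)=\log(1+|x-v|)$ vanishes at $v$. It has $E(w)\le C\log n$ and $\|w\|^2\ge cn^2\log^2n$, with $c>0$. The nodal interpolant of $w$ is zero, so it misses (2) by a factor of order $\log n$.

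**Planarity cannot be dropped.** Take the complete graph on $n$ nodes, with $\mu_x=1$, $c_{xy}=1/n$ and $q_x=\varepsilon\le\frac12$. Then $\lambda_1=\varepsilon$ and $\lambda_2=1+\varepsilon$. Let $|S|\le\varepsilon^2n$, and let $w$ be the indicator function of $X\setminus S$. Then $Lw\perp Y_S$, $\|Lw\|\le3\varepsilon\sqrt n$ and $\langle1,Lw\rangle\ge\varepsilon n/2$. Hence
$$\min_{y\in Y_S}\|1-y\|^2\ge\frac n{36}=\frac{E(1)}{36\,\varepsilon}.$$
Letting $\varepsilon\to0$ and $\varepsilon^2n\to\infty$, we see that no bounded number of nodes can replace the first eigenvector.

**Finding the nodes.** Lemmas 5.4 and 5.7 are existence statements, and the constants they produce are far too large to predict iteration counts. We have not carried out numerical experiments.

If a constant multiple of $m$ nodes is acceptable, the proof becomes constructive. Run the proof of Lemma 5.9 with $W=X$ and with $1$ in place of $\beta_0$. The clusters of Lemma 5.4 satisfy $1/s\le R$, so the hypothesis on tight clusters is not needed. One obtains at most $1152Km$ nodes for which $\|w\|^2\le E(w)+\frac14H_1(w)$, and hence (1) and (2). This construction uses linear solves, one maximization that is concave in the variables $f(x)^2$, and the greedy steps of Lemma 5.8. It needs the value of $\lambda_{m+1}$ but no eigenvectors. Whether exactly $m$ nodes can be found efficiently remains open.
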